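\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{Regularity of Optimal Cave Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal Skorokhod embeddings that stop a Brownian motion at one of two barriers in space-time. Such cave embeddings are not determined by the target law $\nu$, since the optimization decides how $\nu$ is divided between the barriers. We first characterize optimality by a variational condition, in any dimension and for rewards depending on time and position. We then develop a regularity theory on the line. If $\nu$ has a continuous positive density, almost every path stops at a point near which the barrier is $C^1$ (right barrier) or bi-Lipschitz (left barrier). If the density is smooth, so are both barriers and the essentially unique dual optimizer, outside a closed nowhere dense set. The proof reads the dual optimizer as the absorption law of particles running backward in time, which gives a pointwise formula for the division of $\nu$. It also shows that Root's barrier is $C^1$ for every continuous positive density.
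\end{abstract}

\section{Introduction}\label{se:intro}

The optimal Skorokhod embedding problem asks for the best way, as measured by a reward, to stop a Brownian motion $B$ with a prescribed law $\nu$; see \cite{Hobson,Obloj} for surveys. For a concave or convex reward $g(t)$, the solution is the hitting time of the barrier of Root \cite{Root} or Rost \cite{Rost}. Beiglb\"ock, Cox and Huesmann \cite{BCH} explained these examples through optimal transport. They also found that a suitable convex-concave reward leads to the exit time of a \emph{cave}
\[
 D=\{(t,x):\ l(x)<t<r(x)\}.
\]
Beiglb\"ock, Nutz and Stebegg \cite{BNS} supplied a duality theory with existence of dual optimizers. In optimal transport, the question following structure and duality is regularity \cite{Caffarelli,DPF}. That question is our main subject.

Caves show a feature of the problem that the classical barriers hide. Root's and Rost's barriers are determined by $\nu$ and can be studied without reference to a reward. A cave divides $\nu$ into the parts $\nu_l$ and $\nu_r$ absorbed at its two boundaries, and only optimality selects the division. Cox and Kinsley \cite{CK} found a variational condition that makes this selection for a reward arising in finance. In \cite{BNS}, such a condition is derived for convex-concave rewards from dual existence, and two further directions are proposed: extending the condition to more general embeddings, and using the dual optimizer to study the regularity of the boundaries. We address both.

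Theorem~\ref{th:var} gives the variational condition for rewards $g(t,x)$ in any dimension. It is necessary, without convexity assumptions on $g$, when $\nu$ is absolutely continuous. It is sufficient under a sign condition on each barrier. The result of \cite{BNS} concerns rewards $g(t)$ and laws on a compact interval with atoms at both ends.

Our main results are Theorems~\ref{th:reg} and~\ref{th:dual}, for convex-concave rewards on the line. For a continuous positive density, they give first order regularity of each barrier on an open set carrying all the mass that it absorbs. For a density of class $C^m$, the barriers are $C^{m+1}$ and the dual optimizer is $C^{m+2}$ outside a closed nowhere dense set. We know of no earlier result of this kind for an embedding whose barrier depends on the reward. The dual optimizers in \cite{GKP1,GKP2}, for instance, are obtained in first order Sobolev spaces.

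The difficulty is that smoothness of $\nu$ says little about $\nu_l$ and $\nu_r$. A priori, their densities are merely measurable and locally bounded, and they need not be bounded away from zero. We show that the second derivative of the dual optimizer is given by the laws $\hat\nu_l,\hat\nu_r$ with which the same two barriers absorb particles running \emph{backward} in time. Where both barriers are active, feasibility and optimality then read
\[
 \nu_l+\nu_r=\nu,\qquad \hat\nu_l-\hat\nu_r=\big(g'(r)-g'(l)\big)\,dx .
\]
We close this system by proving that $\nu_l=\alpha\hat\nu_l$ and $\hat\nu_r=\beta\nu_r$ with continuous coefficients. At regular points, these coefficients are half a derivative smoother than the slopes of the barriers, which allows a bootstrap.

For a single barrier, time reversal and the link to optimal stopping appear in \cite{CW,DeAngelis,McConnell}. Bayraktar and Bernhardt \cite{BB} proved that Root's barrier is finite and continuous where $\nu$ is atomless and bounded below by a multiple of Lebesgue measure. Theorem~\ref{th:root} shows that it is $C^1$ for every continuous positive density. A constant density corresponds to the supercooled Stefan problem, where regularity is studied in \cite{DNS} and $C^1$ regularity of the freezing time in \cite{EKM,Munoz}. The successive improvement of H\"older exponents in Proposition~\ref{pr:single}(iii) follows a pattern known from \cite{DNS}.

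Our regularity results are confined to one dimension and to rewards depending on time. We do not prove that the exceptional set for higher regularity has measure zero.

Section~\ref{se:primal} contains the setting and the main statements. The variational condition is proved in Section~\ref{se:var}, and Section~\ref{se:dual} identifies the dual optimizer. Section~\ref{se:single} compares forward and backward absorption at one barrier. In Section~\ref{se:cave} we couple the two barriers and complete the proofs.

\section{The Primal Problem}\label{se:primal}

Let $B$ be a Brownian motion in $\R^d$ with $B_0=0$, and let $\nu$ be a probability with finite second moment and $\nu(\{0\})=0$. We write $\cR(\nu)$ for the set of randomized stopping times $\tau$ with $E[\tau]<\infty$ and $B_\tau\sim\nu$. They are represented as stopping times of the raw filtration of $B$, enlarged at time zero by an independent uniform variable \cite[Lemma~3.10]{BNS}. We call $\tau\in\cR(\nu)$ \emph{optimal} if it maximizes $E[g(\tau,B_\tau)]$.

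\begin{definition}
A \emph{cave} is a set $D=\{(t,x):l(x)<t<r(x)\}$, where $0\le l\le r\le\infty$, $l$ is upper semicontinuous and $r$ is lower semicontinuous. We set $D_t=\{x:(t,x)\in D\}$ and
\[
 \tau=\inf\{t>0:(t,B_t)\notin D\},\qquad
 \sigma_{t,x}=\inf\{s\ge0:(t+s,x+B_s)\notin D\}.
\]
Let $\eta(t,\cdot)$ be the density of $B_t$ on $\{\tau>t\}$, in the version that is continuous in $D$ and zero outside. The cave is \emph{accessible} if $\eta>0$ in $D$.
\end{definition}

Fix an accessible cave with $\tau\in\cR(\nu)$. The function $P\{\sigma_{t,x}=\infty\}$ is continuous in $D$ and vanishes a.e., so every $\sigma_{t,x}$ is finite. Consider a reward $g(t,x)=\int_0^tk(s,x)\,ds$ with $k$ bounded and Borel, and define
\begin{equation}\label{eq:Q}
 h(t,x)=E\big[k(t+\sigma_{t,x},x+B_{\sigma_{t,x}})\big],\qquad
 Q(t,x)=\int_0^t(h-k)(s,x)\,ds .
\end{equation}
Note that $h=k$ outside $D$. The variational condition is
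\begin{equation}\label{eq:V}
 Q(\tau,B_\tau)=\inf_{t\ge0}Q(t,B_\tau)\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{th:var}
\begin{enumerate}
\item Suppose that $\nu$ is absolutely continuous and that, a.s., $g(\cdot,B_\tau)$ has derivative $k(\tau,B_\tau)$ at $\tau$. If $\tau$ is optimal, then \eqref{eq:V} holds.
\item Suppose that for all $x$ with $l(x)<r(x)$ and all finite stopping times $\sigma$,
\begin{equation}\label{eq:signs}
 E[k(t+\sigma,x+B_\sigma)]\ \begin{cases}\ge k(t,x)&\text{if }t\le l(x),\\ \le k(t,x)&\text{if }t\ge r(x).\end{cases}
\end{equation}
If \eqref{eq:V} holds, then $\tau$ is optimal.
\end{enumerate}
\end{theorem}

For the regularity theory we take $d=1$ and assume the following.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item The law $\nu$ is centered and concentrated on an open interval $J$, where it has a continuous density $\rho>0$.
\item The reward $g:\R_+\to\R_+$ depends only on time and is bounded and Lipschitz. For some $t_p\in(0,\infty)$ it is smooth, strictly convex and decreasing on $(0,t_p)$, and smooth, strictly concave and increasing on $(t_p,\infty)$.
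\end{enumerate}
\end{assumption}

By \cite[Theorem~2.5]{BCH} and \cite[Proposition~6.4]{BNS}, there is a unique optimizer $\tau$. It is the exit time of a connected cave with $l\le t_p\le r$, where $l$ is nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$. Moreover, $P\{\tau=t_p\}=0$. (We use the value $l=0$ where \cite{BNS} uses $l=-1$.) Let $\nu_l$ and $\nu_r$ be the laws of $B_\tau$ on $\{\tau<t_p\}$ and $\{\tau>t_p\}$, with densities $\rho_l$ and $\rho_r$.

Below, $m$ is either a positive non-integer or $\infty$, and $C^m$ is the corresponding local H\"older class.

\begin{theorem}\label{th:reg}
Under Assumption~\ref{as:main}, $l$ is continuous and there are open sets $O_l,O_r\subseteq J$, carrying $\nu_l$ and $\nu_r$ respectively, with the following properties.
\begin{enumerate}
\item On $O_r$, the barrier $r$ is finite and $C^1$, and $\rho_r$ is continuous and strictly positive. On $J\setminus\overline{O_r}$ we have $r=\infty$.
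\item The barrier $l$ is locally bi-Lipschitz on $O_l$, of class $C^1$ on $O_l\setminus\partial O_r$, and locally constant on $J\setminus\overline{O_l}$.
\item Consider the closed nowhere dense set
\[
 \Sigma=\partial O_l\cup\partial O_r\cup\partial\{x\in O_r:r'(x)\ne0\}.
\]
If $\rho\in C^m$, then on $J\setminus\Sigma$ the densities $\rho_l,\rho_r$ are $C^m$, and $l$ and $r$ (where finite) are $C^{m+1}$.
\end{enumerate}
\end{theorem}

Let $T_n$ be the exit times of an increasing sequence of compact intervals exhausting $J$. The dual problem of \cite{BNS} minimizes $\nu(\psi)$ over pairs $(M,\psi)$ such that $M_t+\psi(B_t)\ge g(t)$ on $\cup_n[0,T_n]$. Here $\psi\in L^1(\nu)$, and $M$ is a local martingale on that stochastic interval, starting at zero and bounded below on each $[0,T_n]$.

\begin{theorem}\label{th:dual}
Under Assumption~\ref{as:main}, the optimal function $\psi$ is unique up to affine functions and $\nu$-nullsets. It has a version $\psi=\psi_l\vee\psi_r$ with $\psi_l,\psi_r\in C^1(J)$. This version is $C^2$ on $O_r\cup(O_l\setminus\partial O_r)$. If $\rho\in C^m$, it is $C^{m+2}$ on $J\setminus\Sigma$.
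\end{theorem}

With only a right barrier, there is no exceptional set at first order.

\begin{theorem}\label{th:root}
Let $\nu$ satisfy Assumption~\ref{as:main}(i) and let $\{t\ge r(x)\}$ be its Root barrier. Then $r$ is finite and $C^1$ on $J$. If $\rho\in C^m$, then $r$ is $C^{m+1}$ on $\{r'\ne0\}$.
\end{theorem}

\section{The Variational Condition}\label{se:var}

Both parts of Theorem~\ref{th:var} are proved by exchanging the futures of paths that are at the same position, an operation introduced in \cite{Hobson} and \cite{BCH}.

\subsection{Proof of Necessity}

Set $k=0$ for negative times. For $\delta\ne0$, let $h_\delta$ be defined like $h$, with $k(t,x)$ replaced by $[g(t+\delta,x)-g(t,x)]/\delta$. These functions are uniformly bounded and solve the backward heat equation in $D$, so they are locally equicontinuous. By accessibility, the Markov property and the differentiability assumption, $h_\delta\to h$ a.e.\ in $D$. Hence
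\begin{equation}\label{eq:hdelta}
 h_\delta\to h\quad\text{locally uniformly in $D$, as }\delta\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:var}(i)]
We first show that $\tau\in\{l(B_\tau),r(B_\tau)\}$ a.s. If $r(B_\tau)<s<\tau$ for a rational $s$, then $\tau$ is the first exit time after $s$ from the open set $\{r>s\}$. If $0<s'<\tau<s<l(B_\tau)$ for rationals $s',s$, then $\tau$ is the first exit time after $s'$ from $\{l<s\}$. The harmonic measures of an open set are carried by a Lebesgue nullset. This is trivial for $d=1$; see \cite{Bourgain} for $d\ge2$. As $\nu$ is absolutely continuous, the claim follows.

Fix distinct positive rationals $t_1,\dots,t_n$. We claim that a.s.\ on the event where $x=B_\tau$ belongs to all $D_{t_i}$, with $t_{n+1}=\tau$,
\begin{equation}\label{eq:cycle}
 g(t_1,x)-g(\tau,x)+\sum_{i=1}^n(t_{i+1}-t_i)\,h_{t_{i+1}-t_i}(t_i,x)\le0 .
\end{equation}
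Suppose that this fails on an event $A$ of positive probability. Draw an independent index $i$ uniformly from $\{1,\dots,n+1\}$ and modify $\tau$ as follows, with a probability $\varphi_i(x)$ depending on the current position $x$.
\begin{itemize}
\item If $i=1$ and $\tau>t_1$, stop at time $t_1$.
\item If $2\le i\le n$ and $\tau>t_i$, use the rule $\sigma_{t_{i-1},x}$ from time $t_i$ on.
\item If $i=n+1$ and $A$ occurs, continue after $\tau$ with the rule $\sigma_{t_n,x}$.
\end{itemize}
The law of $B_\tau$ on $A$ has a density, and all $\eta(t_i,\cdot)$ are positive where it lives. Thus we can choose the $\varphi_i$ so that the position of the modification has the same nonzero distribution $\pi$ for all $i$. At each position the rules $0,\sigma_{t_1,x},\dots,\sigma_{t_n,x}$ are then merely permuted, so the new stopping time is in $\cR(\nu)$. Its gain over $\tau$ is the integral of the left side of \eqref{eq:cycle} over the modified part of $A$. This is positive, a contradiction.

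Fix an outcome for which \eqref{eq:cycle} holds for all rational tuples and $\tau\in\{l(x),r(x)\}$. Let $a\ne b$ be rationals in $(l(x),r(x))$, and take equally spaced points from $t_1=a$ to $t_n=b$. Letting $n\to\infty$ and using \eqref{eq:hdelta}, we obtain
\[
 g(a,x)-g(\tau,x)+\int_a^bh(s,x)\,ds\le\|k\|_\infty|\tau-b|.
\]
As $b\to\tau$, this becomes $Q(\tau,x)\le Q(a,x)$. Since $Q(\cdot,x)$ is continuous, and constant on either side of $(l(x),r(x))$, we have \eqref{eq:V}.
\end{proof}

\subsection{Proof of Sufficiency}

\begin{lemma}\label{le:compare}
Let $H$ be a Borel function with $|H(t,x)|\le Ct$ and $|H(t,x)-H(s,x)|\le C|t-s|$. Suppose that
\begin{equation}\label{eq:compare}
 E[H(s+\zeta,x+B_\zeta)-H(t+\zeta,x+B_\zeta)]\ge H(s,x)-H(t,x)
\end{equation}
for all $(s,x)\in D$, $t\ge0$ and stopping times $\zeta\le\sigma_{s,x}$. Then we have $E[H(\tau,B_\tau)]\ge E[H(\tau',B_{\tau'})]$ for all $\tau'\in\cR(\nu)$.
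\end{lemma}

\begin{proof}
A \emph{state} is a pair $(s,q)$, where $s>0$ and $q$ is a stopped path together with a value of the uniform variable used by $\tau'$. Write $x$ for the endpoint and $|q|$ for the duration of $q$. We say that $s$ is finished if $(s,x)\notin D$, and that $q$ is finished if $\tau'$ stops at the end of $q$. Let $\Lambda_0$ be the law of the state reached at time $\tau\wedge\tau'$. It has three properties:
\begin{itemize}
\item at least one component is finished;
\item continuing $(s,x)$ until it leaves $D$ gives the law of $(\tau,B_\tau)$;
\item continuing $q$ until $\tau'$ gives the law of $(\tau',B_{\tau'})$.
\end{itemize}
Given $\Lambda_n$, let $a_n$ and $b_n$ be the distributions of $x$ on the states where only $s$, respectively only $q$, is finished. Choose parts of these two classes on which $x$ has distribution $a_n\wedge b_n$, pair them off at equal positions, and exchange the paths $q$ in each pair. One resulting state has both components finished and the other has neither. Run the latter with an independent Brownian motion, used for both components, until one of them finishes. This defines $\Lambda_{n+1}$.

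An exchange preserves the laws of $(s,x)$ and of $q$. Together with the strong Markov property, this shows that the three properties persist. Each round finishes at least the mass of $a_n\wedge b_n$ for good, so these masses are summable. Hence $\Lambda_n$ converges in total variation to some $\Lambda$, which has the three properties and satisfies $a\wedge b=0$.

Let $c$ be the distribution of $x$ on the completely finished states of $\Lambda$. Then $c+a\le\nu$ and $c+b\le\nu$. As $a\wedge b=0$, the probability $a+b+c$ is dominated by $\nu$ and hence equals $\nu$. Both continuations therefore lead from $\nu$ to $\nu$ in finite expected time. Since $|B_t|^2-d\cdot t$ is a martingale, they take no time. Thus, under $\Lambda$, we have $(s,x)\sim(\tau,B_\tau)$ and $(|q|,x)\sim(\tau',B_{\tau'})$.

The integral $\int[H(s,x)-H(|q|,x)]\,d\Lambda_n$ vanishes for $n=0$. It is unchanged by the exchanges and does not decrease in the runs, by \eqref{eq:compare}. We may pass to the limit because $s$ and $|q|$ are stochastically dominated by $\tau$ and $\tau'$.
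\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}(ii)]
Let $H(t,x)=\int_0^th(a,x)\,da$, so that $g=H-Q$. Take $(s,x)\in D$, $\zeta\le\sigma_{s,x}$ and $a\ge0$, and write $\sigma=\sigma_{a,x}$. By the strong Markov property,
\[
 h(a,x)=E[h(a+\zeta\wedge\sigma,x+B_{\zeta\wedge\sigma})].
\]
On $\{\sigma<\zeta\}$, the point $(s+\sigma,x+B_\sigma)$ is in $D$ while $z=(a+\sigma,x+B_\sigma)$ is not. So $z$ is in the left barrier if $a<s$ and in the right barrier if $a>s$. Moreover, $h(z)=k(z)$, whereas $h(a+\zeta,x+B_\zeta)$ is the conditional expectation of $k$ at a later stopping time. By \eqref{eq:signs}, the difference $E[h(a+\zeta,x+B_\zeta)]-h(a,x)$ is nonnegative for $a<s$ and nonpositive for $a>s$. Integrating over $a$ from $t$ to $s$ gives \eqref{eq:compare}.

By Lemma~\ref{le:compare}, $\tau$ maximizes the expectation of $H$ over $\cR(\nu)$. By \eqref{eq:V}, it minimizes the expectation of $Q$, which is always at least $\int\inf_tQ(t,x)\,\nu(dx)$. Hence $\tau$ is optimal.
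\end{proof}

\section{The Dual Problem}\label{se:dual}

In this section, Assumption~\ref{as:main} is in force and $D$ is the optimal cave. A \emph{wall} is a nontrivial segment $(t_1,t_2)\times\{x\}$ outside $D$ that is a side of an open rectangle contained in $D$.

\begin{lemma}\label{le:basic}
The cave is accessible, has no walls, and satisfies $\{l<r\}=J$. The function $l$ is continuous with $l(0)=0$, and $\{x\in J:r(x)=t_p\}$ is a Lebesgue nullset. If $I\subseteq J$ is an open interval, then $\nu_l(I)=0$ implies that $l$ is constant on $I$, and $\nu_r(I)=0$ implies that $r=\infty$ on $I$.
\end{lemma}

\begin{proof}
We use that Brownian motion follows any continuous curve closely with positive probability. As $\tau>0$, we have $l(0)=0$. For $t<t_p$, the sets $D_t=\{l<t\}$ are increasing intervals around $0$, so this part of $D$ is accessible. For $t>t_p$, the sets $D_t=\{r>t\}$ decrease, and connectedness means that each component of $\{r>t_p\}$ meets $\{l<t_p\}$. This gives accessibility of the rest.

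A level with $l=r$ cannot be crossed, and the martingale $B_{\cdot\wedge\tau}$ stays in $J$; thus $\{l<r\}=J$. A wall would produce an atom of $\nu$, and a discontinuity of $l$ would produce a wall. The nullset claim follows from $P\{\tau=t_p\}=0$.

If $l(x)<t<l(y)$ with $x,y\in I$, a path near $(t,x)$ can reach $y$ within $I$ before time $l(y)$; so $\nu_l(I)>0$. If $r(x)<\infty$ for some $x\in I$, a path near $x$ shortly before $r(x)$ can stay near $x$ and hit $x$ shortly after $r(x)$; so $\nu_r(I)>0$.
\end{proof}

We use \eqref{eq:Q} with $k=g'$. At time $t_p$, we take the left derivative where $l(x)=t_p$ and the right derivative elsewhere; then \eqref{eq:signs} holds. Similarly, $g'(l)$ and $g'(r)$ are read as $g'(t_p-)$ and $g'(t_p+)$ at $t_p$, and $g'(\infty)=0$. Set
\[
 \theta=|h-g'|,\qquad
 \Gamma(x)=Q(\infty,x)=\int_0^{t_p}\theta(t,x)\,dt-\int_{t_p}^\infty\theta(t,x)\,dt.
\]
Indeed, $h\ge g'$ before $t_p$ and $0\le h\le g'$ after $t_p$. In particular, $Q$ is bounded and $\inf_tQ(t,\cdot)=-\Gamma^-$. For $t>t_p$ the function $\theta(t,\cdot)$ is continuous, and for $t<t_p$ it is continuous at $x$ unless $l(x)=t$. So $Q$ and $\Gamma$ are continuous.

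By Theorem~\ref{th:var}(i), we have $\Gamma\ge0$ $\nu_l$-a.e.\ and $\Gamma\le0$ $\nu_r$-a.e. Lemma~\ref{le:basic} then shows that in $J$,
\begin{equation}\label{eq:regimes}
\begin{aligned}
 &\nu_l=0\text{ and $l$ is locally constant}&&\text{on }\{\Gamma<0\},\\
 &\nu_r=0\text{ and }r=\infty&&\text{on }\{\Gamma>0\}.
\end{aligned}
\end{equation}

\subsection{Backward Particles}

Let $h_p(x)$ be the expectation of $g'$ at the hitting time of $\{t\ge r\}$ from $(t_p,x)$, using the right derivative at $t_p$. For $(t,x)\in D$ and $T=t+\sigma_{t,x}$,
\[
 \theta(t,x)=\begin{cases}
 E\big[\int_t^{T}|g''(s)|\,ds\big],&t>t_p,\\[3pt]
 E\big[\int_t^{T\wedge t_p}g''(s)\,ds+\1_{T\ge t_p}\big(h_p(x+B_{t_p-t})-g'(t_p-)\big)\big],&t<t_p.
 \end{cases}
\]
Both expressions are strictly positive. Since the Brownian bridge is reversible, they show that $\theta$ is the density of Brownian particles that run backward in time and are absorbed on leaving $D$. (A system of particles is just a $\sigma$-finite measure on paths.) There are two systems.
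\begin{itemize}
\item On the right, particles are born in $D\cap\{t>t_p\}$ with intensity $|g''(t)|\,dt\,dx$. Those that reach time $t_p$ are discarded. Let $\hat\nu_r$ be the distribution of the levels where the others are absorbed.
\item On the left, particles start at time $t_p$ with density $h_p-g'(t_p-)\ge0$ and are born in $D\cap\{t<t_p\}$ with intensity $g''(t)\,dt\,dx$. All are absorbed, immediately if $l(x)=t_p$. Let $\hat\nu_l$ be the distribution of the absorption levels.
\end{itemize}
These measures are locally finite. Indeed, the set of particles with Lebesgue starting measure that visit a given compact interval within time $s$ has mass $O(1+\sqrt s)$, and $\int_{t_p}^\infty s|g''(s)|\,ds<\infty$. Define
\[
 \kappa_l=\hat\nu_l+g'(l)\,dx,\qquad\kappa_r=\hat\nu_r+g'(r)\,dx,\qquad\Delta=g'(r)-g'(l)\ge0 .
\]

\begin{lemma}\label{le:balance}
The measures $\hat\nu_l,\hat\nu_r$ have no atoms in $J$. In the sense of distributions,
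\begin{align}
 (\partial_t+\tfrac12\partial_{xx})Q&=\big(\kappa_l-g'(t)\big)\1_{l<t}&&\text{on }(0,t_p)\times J,\label{eq:pdeL}\\
 (\partial_t+\tfrac12\partial_{xx})(Q-\Gamma)&=\big(\kappa_r-g'(t)\big)\1_{t<r}&&\text{on }(t_p,\infty)\times J,\label{eq:pdeR}\\
 \tfrac12\Gamma''=\kappa_l-\kappa_r&=\hat\nu_l-\hat\nu_r-\Delta\,dx&&\text{on }J.\label{eq:Gamma}
\end{align}
Moreover,
\begin{equation}\label{eq:balance}
 \hat\nu_l=\hat\nu_r+\Delta\,dx\quad\text{on }J\cap\{\Gamma=0\}.
\end{equation}
\end{lemma}

\begin{proof}
As $l$ is continuous, absorption on the left occurs on its graph. Suppose that a particle on the right is absorbed at $(t,x)$ with $t>r(x)$. The levels it has visited before absorption lie in $D_t$ and fill an interval adjacent to $x$. Then $(r(x),t)\times\{x\}$ is a wall. So absorption occurs on the graph of $r$. Single points of space-time are not hit, and hence there are no atoms.

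For any system of Brownian particles, Dynkin's formula with a test function in $C_c^\infty(J)$ gives
\[
 \tfrac12(\text{occupation density})''=\text{final distribution}-\text{initial distribution}.
\]
For the left system between times $t$ and $0$, the occupation density is $Q(t,\cdot)$. The final distribution is $\hat\nu_l\1_{l<t}$, and the initial one has density $\theta(t,\cdot)+(g'(t)-g'(l))\1_{l<t}$. As $\partial_tQ=\theta$, this is \eqref{eq:pdeL}.

For the right system stopped at time $t$, the occupation density is $Q(t,\cdot)-\Gamma$. The final distribution is $\hat\nu_r\1_{t<r}+\theta(t,\cdot)\,dx$, and the initial one has density $(g'(t)-g'(r))\1_{t<r}$. As $\partial_tQ=-\theta$, this is \eqref{eq:pdeR}.

The discarded particles have density $g'(t_p+)-h_p$. For the two complete systems we therefore obtain
\[
 \tfrac12\Big(\int_0^{t_p}\theta\,dt\Big)''=\kappa_l-h_p\,dx,\qquad
 \tfrac12\Big(\int_{t_p}^\infty\theta\,dt\Big)''=\kappa_r-h_p\,dx,
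\]
which gives \eqref{eq:Gamma}. Thus $\Gamma'$ is continuous and locally of bounded variation. It vanishes at all non-isolated zeros of $\Gamma$. The derivative of such a function does not charge its level sets \cite[Proposition~3.92]{AFP}, and \eqref{eq:balance} follows.
\end{proof}

\subsection{The Dual Optimizer}

Choose $\psi_l$ with $\frac12\psi_l''=\kappa_l$ and $\psi_l(0)=g(0)$, and set $\psi_r=\psi_l-\Gamma$. Then $\frac12\psi_r''=\kappa_r$, and both functions are in $C^1(J)$.

\begin{proposition}\label{pr:dual}
The function $\psi=\psi_l\vee\psi_r$ is optimal for the dual problem. Any other optimal function differs from it $\nu$-a.e.\ by an affine function.
\end{proposition}

\begin{proof}
We use weak duality in the form shown in the proof of \cite[Lemma~4.8]{BNS}: if $(\tilde M,\tilde\psi)$ is admissible, $E[\tau']<\infty$ and the law of $B_{\tau'}$ is at most $2\nu$, then
\begin{equation}\label{eq:weak}
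 E[g(\tau')-\tilde\psi(B_{\tau'})]\le E[\tilde M_{\tau'}]\le0.
\end{equation}

Let $V=Q+g-\psi_l=Q-\Gamma+g-\psi_r$. This function is continuous, Lipschitz in $t$, and vanishes at $(0,0)$. By Lemma~\ref{le:balance},
\[
 (\partial_t+\tfrac12\partial_{xx})V=-\big(\kappa_l-g'(t)\big)\1_{t\le l}-\big(\kappa_r-g'(t)\big)\1_{t\ge r}\le0 .
\]
By mollification, $V(t,B_t)$ is a bounded supermartingale up to $T_n$ and a martingale up to $\tau\wedge T_n$. Let $M$ be its local martingale part. We have $V+\psi-g=Q+\Gamma^-\ge0$, so $M+\psi(B)\ge g$.

As $\kappa_l\ge-\|g'\|_\infty\,dx$, we have $\psi_l\ge-C(1+x^2)$. Applying Fatou's lemma to the identity $E[V(\tau\wedge T_n,B_{\tau\wedge T_n})]=0$ gives $\nu(\psi_l)\le E[Q(\tau,B_\tau)+g(\tau)]$. By \eqref{eq:V}, this says that $\nu(\psi)\le E[g(\tau)]$. Hence $(M,\psi)$ is admissible and optimal.

Now let $\tilde\psi$ be any optimal function, so that \eqref{eq:weak} is an equality for $\tau$. Set
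\[
 \tilde V(t,x)=E[g(t+\sigma_{t,x})-\tilde\psi(x+B_{\sigma_{t,x}})],\qquad(t,x)\in D.
\]
The expectation converges absolutely a.e., by accessibility, and then everywhere, by Harnack's inequality. Thus $\tilde V$ solves the backward heat equation in $D$.

Fix $s,t>0$. At time $t$, switch a part of the surviving paths, with density at most $\eta(s,x)$, to the rule $\sigma_{s,x}$. The resulting law is at most $2\nu$, so by \eqref{eq:weak} no such switch is profitable. Therefore
\[
 \tilde V(s,x)+(t-s)h_{t-s}(s,x)\le\tilde V(t,x)
\]
for a.e.\ $x\in D_s\cap D_t$, and by continuity for all such $x$. Letting $t\to s$ from both sides and using \eqref{eq:hdelta}, we get $\partial_t\tilde V=h$.

Consequently, the difference of the functions $\tilde V$ for two optimizers is annihilated by $\partial_t$, and then also by $\partial_{xx}$. On the connected set $D$ it equals $a+bx$. By martingale convergence as $t\uparrow\tau$, the two optimizers differ by an affine function at $B_\tau$.
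\end{proof}

\section{Absorption at a Single Barrier}\label{se:single}

In this section, $r:\R\to[0,\infty]$ is any lower semicontinuous function and $D=\{0<t<r(x)\}$. The sections $D_t=\{r>t\}$ decrease and may have infinitely many components.

We consider two systems of Brownian particles that are absorbed on leaving $D$. The first runs forward in time and has density $u$; the second runs backward and has density $v$. Their absorption levels have distributions $\mu$ and $\hat\mu$. In each system, particles may be born in $D$ at a rate that is a smooth nonnegative function of time. By reversibility, $u(t,x)$ is the expectation of $u$ at an earlier time, plus the integrated birth rate, along an absorbed path run backward from $(t,x)$. The analogous formula holds for $v$ along forward paths.

Fix $x_0$ with $t_0=r(x_0)\in(0,\infty)$. We assume that $u>0$ in $D$ and that $\mu$ is finite and atomless near $x_0$. We also assume that $u$, $v$ and the birth rates are bounded by a constant $N$ on a compact time interval $[S_0,S_1]$ with $t_0$ in its interior. All times below are close to $t_0$.

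\subsection{Flux Estimates}

The first lemma replaces the formula for the flux through a smooth boundary.

\begin{lemma}\label{le:flux}
Let $I$ be an open interval with $|I|\le1$, and set $t_-=\inf_Ir$ and $t_+=\sup_Ir$.
\begin{enumerate}
\item Let $L>0$ and $t_-\le t_1<t_2\le t_+$. Suppose that for all $t\in(t_1,t_2)$ and all components $C$ of $D_t$ with an endpoint $e\in I$,
\[
 u(t,x)\ge K|x-e|\quad\text{for }x\in C,\ |x-e|\le(|C|\wedge L)/2.
\]
Then $\mu(\bar I)\ge K(t_2-t_1)/2$.
\item Let $[t_-,t_+]\subseteq(S_0,S_1)$. Suppose that for all $t$ in a neighborhood of $[t_-,t_+]$ and all components $C$ of $D_t$,
\begin{equation}\label{eq:vbound}
 v(t,x)\le K(|C|\wedge1)\dist(x,\partial C)\quad\text{for }x\in C\cap I.
\end{equation}
Then $\hat\mu(I)\le6K(t_+-t_-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the reflection principle, $\int_0^\infty yP\{\max_{[0,\delta]}B\ge y\}\,dy=\delta/2$.

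(i) We may assume that there are $x_1,x_2\in I$ with $r(x_1)<t_1<t_2<r(x_2)$. For $t\in(t_1,t_2)$, the component of $D_t$ containing $x_2$ has an endpoint $e\in I$, and its length is bounded below. Consider its particles that, if left alone, reach $e$ within time $\delta$ and move less than $\delta^{1/3}$. They have mass at least $K\delta/2-o(\delta)$. They are absorbed during $(t,t+\delta]$, within distance $2\delta^{1/3}$ of $I$. Sum over a partition of mesh $\delta$ and let $\delta\to0$.

(ii) Let $I'\subseteq I$ be compact. Absorption in $I'$ occurs only at times in $[t_-,t_+]$. Cover this interval by slabs $[t-\delta,t)$. A particle that is in the component $C$ at time $t$ must leave $C$ before it can be absorbed, since $C\subseteq D_s$ for $s\le t$. So the particles in $C\cap I$ contribute at most $2K(|C|\wedge1)\delta$ to the absorption in the slab. The sum of $|C|\wedge1$ over the components meeting $I$ is at most $3$.

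Particles outside $I$ at time $t$ contribute $o(\delta)$. Those born and absorbed in the same slab have lifetime at most $\delta$, so their contribution over all slabs tends to zero. Let $\delta\to0$ and then $I'\uparrow I$.
\end{proof}

The bound \eqref{eq:vbound} always holds near $t_0$ with some constant $K_1$. Indeed, let $\sigma$ be the exit time of $x+B$ from $C$ and $a=S_1-t$. Then
\[
 v(t,x)\le NP\{\sigma\ge a\}+NE[\sigma\wedge a]\le N(1+1/a)E[\sigma\wedge a],
\]
and $E[\sigma\wedge a]\le(|C|\wedge2\sqrt a)\dist(x,\partial C)$.

The next lemma provides lower bounds for $u$. Its time $t'$ may be later than $t$.

\begin{lemma}\label{le:hopf}
Given $\delta>0$, there are $\gamma,L_0>0$ with the following property. Let $L\le L_0$ and $t,t'\in[s+L^2,s+3L^2]$. Let $C\subseteq D_t$ be an open interval of length $L$, and let $u(t',x')\ge\delta$ with $\dist(x',C)\le L$. If $x'$ and $C$ lie in the same component of $D_s$, then
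\[
 u(t,x)\ge\gamma\dist(x,\partial C)/L,\qquad x\in C.
\]
\end{lemma}

\begin{proof}
Let $A$ be that component and let $p$ be the heat kernel. A path run backward from $(t',x')$ that survives until time $s$ stays in $A$. Hence
\[
 \delta\le\int_Au(s,y)\,p_{t'-s}(y-x')\,dy+3NL^2 .
\]
Take $L_0$ and $\eps$ small, depending on $\delta$ and $N$. The last term, the points within $\eps L$ of $\partial A$ and the points farther than $L/\eps$ from $x'$ then contribute less than $\delta/2$ in total. So there is $y\in A$ with
\[
 \dist(y,\partial A)\ge\eps L,\qquad|y-x'|\le L/\eps,\qquad u(s,y)\ge\delta/2.
\]
The cylinder $(S_0,s]\times A$ lies in $D$. By interior estimates for the heat equation, $u\ge\delta/4$ on $[s-\eps_1^2L^2,s]\times[y-\eps_1L,y+\eps_1L]$, for some $\eps_1<\eps/2$ depending on $\delta$ and $N$.

Let $A'\subseteq A$ be the smallest interval containing $C$ and $(y-\eps L,y+\eps L)$. Its length is comparable to $L$. The Dirichlet heat kernel of $A'$, applied over the time $\eps_1^2L^2$, bounds $u(s,\cdot)$ below on the middle third of $C$. The Dirichlet heat kernel of $C$, applied over the time $t-s$, then gives the claim. By scaling, the constants do not depend on $L$.
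\end{proof}

\subsection{Regular and Singular Points}

We call $x_0$ \emph{regular} if $u(t,x)\to0$ as $(t,x)\to(t_0,x_0)$, and \emph{singular} otherwise. If $r$ has a local minimum at $x_0$, then $x_0$ is singular: $D$ contains a cylinder below $(t_0,x_0)$, so $u(t,x_0)$ has a positive limit as $t\uparrow t_0$.

We need three classical facts about the heat equation; see \cite[Chapters~II and~IV]{Lieberman}. Let $w$ be a bounded solution, with smooth nonnegative source, on one side of a curve $x=b(t)$. Suppose that $w$ vanishes continuously on the curve. Then, locally:
\begin{itemize}
\item[(H1)] If $b$ is H\"older continuous with exponent larger than $1/2$, then $\partial_xw$ is H\"older continuous up to the curve.
\item[(H2)] If $b$ is Lipschitz and $w>0$, then $\partial_xw\ne0$ on the curve.
\item[(H3)] If $b\in C^a$ with $a>1$ and $2a\notin\N$, then $t\mapsto\partial_xw(t,b(t))$ is $C^{a-1/2}$.
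\end{itemize}
The last two are Hopf's lemma and the Schauder estimates in the variable $x-b(t)$.

\begin{proposition}\label{pr:single}
Suppose that there are $c>0$ and an open interval $U\ni x_0$ such that
\begin{equation}\label{eq:N}
 \sup_Cu(t,\cdot)\ge c\quad\text{for all $t$ and all components $C$ of $D_t$ with }\bar C\subseteq U.
\end{equation}
\begin{enumerate}
\item There are a constant $K$ and a neighborhood of $x_0$ on which $r$ is continuous and of bounded variation, with $|dr|+\hat\mu\le K\mu$.
\item If $x_0$ is singular, $K$ can be made arbitrarily small by shrinking the neighborhood.
\item Let $x_0$ be regular and $\mu\ge c\,dx$ on $U$. Then near $x_0$, the function $r$ is strictly monotone with Lipschitz inverse $b$, all points are regular, and
\[
 \mu=F(r)\,|dr|,\qquad\hat\mu=\hat F(r)\,|dr|.
\]
Here $F(t)=\frac12|\partial_xu(t,b(t))|$ and $\hat F(t)=\frac12|\partial_xv(t,b(t))|$ are H\"older continuous. We have $F>0$, and $\hat F>0$ if $v>0$ in $D$.
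\end{enumerate}
\end{proposition}

\begin{proof}
(i), (ii) Fix a small $L>0$ and set $s=t_0-2L^2$. Choose an open interval $U'\ni x_0$ of length at most $L$ on which $r>t_0-L^2$. Let $|t-t_0|<L^2$ and let $C$ be a component of $D_t$ with an endpoint $e\in U'$. We verify the hypothesis of Lemma~\ref{le:flux}(i) with a constant $K_0>0$.

If $|C|\le L$, we use \eqref{eq:N} and Lemma~\ref{le:hopf} at scale $|C|$, with $t'=t$. This gives the constant $\gamma/|C|\ge\gamma/L$.

If $|C|>L$, consider the subinterval of length $L$ adjacent to $e$. It lies in the same component of $D_s$ as $U'$. When $x_0$ is singular, there are points $(t',x')$ arbitrarily close to $(t_0,x_0)$ at which $u$ exceeds a fixed $\delta>0$. Lemma~\ref{le:hopf} again gives a constant $\gamma/L$ with $\gamma$ independent of $L$. When $x_0$ is regular, $u$ is still bounded below near $(s,x_0)$, and the two heat kernel steps in the proof of that lemma give some positive constant.

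Thus, for all open intervals $I\subseteq U'$,
\[
 \mu(I)\ge\tfrac12K_0\Big(\big(\sup\nolimits_Ir\big)\wedge(t_0+L^2)-\inf\nolimits_Ir\Big).
\]
Take an interval $U''\subseteq U'$ around $x_0$ with $\mu(U'')<K_0L^2/2$. Then $\sup_{U''}r<t_0+L^2$. For $I\subseteq U''$ we conclude that $\osc_Ir\le2\mu(I)/K_0$, and Lemma~\ref{le:flux}(ii) gives $\hat\mu(I)\le6K_1\osc_Ir$. This proves (i). In the singular case, $K_0\to\infty$ as $L\to0$, which proves (ii).

(iii) Shrink $U$ so that $r$ is continuous on $U$ and its graph lies in a rectangle where $u\le c/2$. By \eqref{eq:N}, no component of any $D_t$ has its closure in $U$. This means that $r$ is quasiconvex on $U$. As $x_0$ is not a local minimum, $r$ is monotone near $x_0$, say nonincreasing. It is strictly decreasing, because on an interval of constancy we would have $\mu=u(r-,x)\,dx\le(c/2)\,dx$. Locally, therefore, $D=\{x<b(t)\}$ with $b$ continuous and decreasing.

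Let $\omega=b(t)-b(t+\delta)$. The mass absorbed at levels in $[b(t+\delta),b(t)]$ is at least $c\omega$. It consists of particles that are at or above $b(t+\delta)$ at some time in $[t,t+\delta]$. Counting those present at time $t$ and those born later,
\begin{equation}\label{eq:omega}
 c\omega\le\int_{-\infty}^{b(t)}u(t,x)\,P\Big\{x+\max_{[0,\delta]}B\ge b(t+\delta)\Big\}\,dx+N\delta(\omega+\sqrt\delta).
\end{equation}
The integral is at most $(c/2)(\omega+\sqrt\delta)+o(\delta)$. Hence $\omega\le C_1\sqrt\delta$, uniformly near $t_0$.

Consider a path run backward from $(t,b(t)-y)$. To survive for a small time $a>y^2$, it needs $B_s/\sqrt s\le C_1+1$ for $y^2\le s\le a$. In logarithmic time, $B_s/\sqrt s$ is a stationary Ornstein--Uhlenbeck process. So this event has probability $O((y/\sqrt a)^\eps)$ for some $\eps\in(0,1)$. It follows that $u(t,b(t)-y)=O(y^\eps)$, and in particular all nearby points are regular.

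Now \eqref{eq:omega} gives $\omega=O(\delta^{(1+\eps)/2})$. By (H1), $\partial_xu$ is H\"older continuous up to the curve. So is $\partial_xv$, since $v$ vanishes continuously there by \eqref{eq:vbound}. Inserting $u(t,b(t)-y)=O(y)$ in \eqref{eq:omega} shows that $b$ is Lipschitz. Green's formula identifies the absorption rates as $F(t)\,dt$ and $\hat F(t)\,dt$, and (H2) gives their positivity.
\end{proof}

\begin{corollary}\label{co:single}
Suppose that the standing assumptions, \eqref{eq:N} and a bound $\mu\ge c\,dx$ hold near each point of an open set $O$. Then $dr=A\mu$ and $\hat\mu=\beta\mu$ on $O$, with continuous functions $A$ and $\beta$. Both vanish at singular points. At regular points, $|A|=1/F(r)$ and $\beta=\hat F(r)/F(r)$.
\end{corollary}

\begin{proof}
Define $A$ and $\beta$ as stated, with $A$ having the sign of $dr$. By Proposition~\ref{pr:single}(iii), the regular points form an open set where the claims hold. By part (ii), $A$ and $\beta$ tend to zero at each singular point, and neither $|dr|$ nor $\hat\mu$ charges the singular set.
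\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:root}]
We may take $r=0$ outside $J$. Then $\{r>0\}=J$ and $\eta>0$ in $D$. We use $u=\eta$, $\mu=\nu$ and $v=0$. If $C$ is a component of $D_t$, every path stopped in $C$ is in $C$ at time $t$. Hence $\int_C\eta(t,x)\,dx\ge\nu(C)$, and \eqref{eq:N} holds on each $U$ with compact closure in $J$, with $c=\inf_U\rho$.

As $r$ is finite a.e., any $x_0\in J$ lies between two levels in $J$ where $r$ is finite. Between them, $\eta(t,\cdot)\to0$ uniformly as $t\to\infty$, so \eqref{eq:N} forces $r(x_0)<\infty$. Corollary~\ref{co:single} now shows that $r'=A\rho$ is continuous.

On $\{r'\ne0\}$ we have $|r'|=\rho/F(r)$. If $\rho\in C^m$, this first gives $r\in C^{1+\eps}$. By (H3), each further use of the formula gains half a derivative, up to the order $m+1$.
\end{proof}

\section{Regularity of Optimal Caves}\label{se:cave}

We return to the setting of Section~\ref{se:dual}. The results of Section~\ref{se:single} apply to the right barrier, with time starting at $t_p$, and to the left barrier after the time reversal $t\mapsto t_p-t$. The roles are
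\[
 (u,v,\mu,\hat\mu)=\begin{cases}(\eta,\theta,\nu_r,\hat\nu_r)&\text{on the right},\\(\theta,\eta,\hat\nu_l,\nu_l)&\text{on the left.}\end{cases}
\]
The required lower bounds on $\mu$ have to be deduced from optimality.

\subsection{The Left Barrier}

Let $J_l=\{x\in J:0<l(x)<t_p\}$ and $J'=J\setminus\partial J_l$. Then $J\setminus J'$ has at most four points.

\begin{proposition}\label{pr:left}
There is a continuous function $\alpha\ge0$ on $J'$ such that $\nu_l=\alpha\hat\nu_l$. It vanishes where $l$ is locally constant. Near each point of $O_l:=\{\alpha>0\}$ we have $\Gamma\ge0$, the conclusions of Proposition~\ref{pr:single}(iii) hold for the left barrier, and $l$ is bi-Lipschitz.
\end{proposition}

\begin{proof}
On $J'\setminus J_l$ we have $\nu_l=0$ and set $\alpha=0$. Let $x_0\in J_l$, say $x_0>0$, and let $t_0=l(x_0)$. Condition \eqref{eq:N} is void near $x_0$, because $D_t$ is an interval containing $0$ for $t<t_p$. By Proposition~\ref{pr:single}(i),
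\begin{equation}\label{eq:leftbound}
 |dl|+\nu_l\le K\hat\nu_l\quad\text{near }x_0.
\end{equation}
We distinguish three cases.

\emph{Case 1: $x_0$ is singular.} By Proposition~\ref{pr:single}(ii), for each $\eps>0$ we have $\nu_l\le\eps\hat\nu_l$ near $x_0$.

\emph{Case 2: $l$ is constant on $[x_0-2a,x_0]$ for some $a\in(0,x_0/2)$.} Up to time $t_0$, no surviving path is above $x_0-2a$. For $t>t_0$, let $b(t)\le\infty$ be the upper endpoint of $D_t$. Comparison with the heat kernel of a half-line shows that for $x_0-a<x<b(t)$,
\[
 \eta(t,x)\le2\big((b(t)-x)\wedge1\big)\sup_{z\ge a}\big(p_{t-t_0}(z)+|p_{t-t_0}'(z)|\big).
\]
The supremum tends to zero as $t\downarrow t_0$. So Lemma~\ref{le:flux}(ii) applies near $x_0$ with an arbitrarily small constant. Together with \eqref{eq:leftbound}, this gives the conclusion of Case~1.

\emph{Case 3: neither of the above.} Then $x_0$ is regular. Also, $l$ is not constant on any interval $[x_0,x_0+a]$, since otherwise $t_p-l$ would have a local minimum at $x_0$.

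Near $x_0$ we have $\Delta\ge-g'(l)\ge c>0$. On $\{\Gamma<0\}$ the function $l$ is locally constant, so $\hat\nu_l=\theta(l+,x)\,dx$ there. As $x_0$ is regular, \eqref{eq:Gamma} shows that $\Gamma$ is concave on the components of $\{\Gamma<0\}$ within a small interval $U\ni x_0$. A negative concave function cannot vanish at both ends of an interval. So each of these components reaches an end of $U$, and there are at most two. Neither has $x_0$ in its closure, as $l$ is constant on neither side of $x_0$. Hence $\Gamma\ge0$ near $x_0$.

On $\{\Gamma=0\}$, we have $\hat\nu_l\ge\Delta\,dx$ by \eqref{eq:balance}. On $\{\Gamma>0\}$, we have $K\hat\nu_l\ge\nu_l=\rho\,dx$ by \eqref{eq:regimes} and \eqref{eq:leftbound}. Thus $\hat\nu_l\ge c'\,dx$ near $x_0$, and Proposition~\ref{pr:single}(iii) applies.

The points of Case~3 therefore form an open set, on which $\nu_l=\alpha\hat\nu_l$ with the continuous positive function $\alpha=\hat F/F$. There, $c'\,dx\le\hat\nu_l\le(\rho/\alpha)\,dx$ locally, so $l$ is locally bi-Lipschitz. Set $\alpha=0$ at all other points. By Cases~1 and~2, $\alpha$ is continuous at these points and $\nu_l$ does not charge them.
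\end{proof}

\subsection{The Right Barrier}

The function $\alpha$ identifies the levels at which the right barrier is nondegenerate. Define
\[
 O_r=\{x\in J':\ t_p<r(x)<\infty,\ \alpha(x)\Delta(x)<\rho(x)\}.
\]

\begin{proposition}\label{pr:right}
The set $O_r$ is open and carries $\nu_r$. On $O_r$ we have $\Gamma\le0$, the conclusions of Corollary~\ref{co:single} hold for the right barrier, and
\begin{equation}\label{eq:split}
 \rho_r=\frac{\rho-\alpha\Delta}{1+\alpha\beta}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{le:basic} and \eqref{eq:regimes}, $\nu_r$ is carried by the points of $J'$ with $t_p<r<\infty$ and $\Gamma\le0$. Where $\Gamma<0$, we have $\alpha=0$. Where $\Gamma=0$, equation \eqref{eq:balance} gives $\nu_r=\nu-\alpha\hat\nu_l\le(\rho-\alpha\Delta)\,dx$. So $O_r$ carries $\nu_r$.

Fix $x_0\in O_r$. Since $r$ is lower semicontinuous and $\alpha,l,\rho$ are continuous, there are $t_1\in(t_p,r(x_0))$, $c>0$ and an open interval $U\ni x_0$ such that $r>t_1$ on $U$ and
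\[
 \bar\alpha\bar\Delta\le\inf_U\rho-c,\qquad\text{where}\quad\bar\alpha=\sup_U\alpha,\quad\bar\Delta=g'(t_1)-\inf_Ug'(l).
\]
Note that $\Delta\le\bar\Delta$ on $U$.

\emph{Step 1: $\Gamma\le0$ near $x_0$.} On $U\cap\{\Gamma>0\}$ we have $r=\infty$, $\hat\nu_r=0$ and $\alpha\hat\nu_l=\rho\,dx$. If this set is nonempty, then $\bar\alpha>0$, and \eqref{eq:Gamma} gives $\frac12\bar\alpha\Gamma''\ge(\rho-\bar\alpha\bar\Delta)\,dx\ge0$ on it. So $\Gamma$ is convex on its components, and each component reaches an end of $U$. None contains $x_0$, as $r(x_0)<\infty$. None has $x_0$ as an endpoint, as this would produce a wall. After shrinking $U$, we have $\Gamma\le0$ on $U$.

By \eqref{eq:balance}, and because $\alpha=0$ on $\{\Gamma<0\}$, it follows that
\begin{equation}\label{eq:coupled}
 \nu_r+\alpha\,(\hat\nu_r+\Delta\,dx)=\rho\,dx\quad\text{on }U.
\end{equation}

\emph{Step 2: condition \eqref{eq:N} holds.} Let $C$ be a component of $D_t$ with $\bar C\subseteq U$; then $t>t_1$. After time $t$, no particle can cross an endpoint of $C$. So the backward particles absorbed at levels in $C$ were born in $D\cap((t,\infty)\times C)$, and
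\[
 \hat\nu_r(C)\le\int_C\big(g'(t)-g'(r(x))\big)\,dx .
\]
On adding $\int_C\Delta\,dx$, the terms $g'(r)$ cancel. Hence $(\hat\nu_r+\Delta\,dx)(C)\le\bar\Delta|C|$, however large $r$ is on $C$. By \eqref{eq:coupled},
\[
 \int_C\eta(t,x)\,dx\ge\nu_r(C)\ge c|C|,
\]
which implies \eqref{eq:N}.

\emph{Step 3: conclusion.} By Proposition~\ref{pr:single}(i), $r$ is continuous and $\hat\nu_r\le K\nu_r$ near $x_0$. In particular, $O_r$ is open. Inserting this bound in \eqref{eq:coupled} gives $(1+\bar\alpha K)\nu_r\ge c\,dx$ near $x_0$. Thus Corollary~\ref{co:single} applies on $O_r$. Substituting $\hat\nu_r=\beta\nu_r$ in \eqref{eq:coupled} yields \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorems~\ref{th:reg} and~\ref{th:dual}}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
Take $O_l$ and $O_r$ from Propositions~\ref{pr:left} and~\ref{pr:right}. The continuity of $l$ and the statements outside $\overline{O_l}$ and $\overline{O_r}$ follow from Lemma~\ref{le:basic}.

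(i) By \eqref{eq:split}, $\rho_r$ is continuous and positive on $O_r$. Hence $r'=A\rho_r$ is continuous there.

(ii) The densities $\rho_r$ and $\rho_l=\rho-\rho_r$ are continuous on $J\setminus\partial O_r$. On $O_l$ and on $\{x\in O_r:r'\ne0\}$, respectively, Proposition~\ref{pr:single}(iii) gives
\begin{equation}\label{eq:system}
\begin{aligned}
 |l'|&=\frac{2\rho_l}{|\partial_x\eta|},&\alpha&=\frac{|\partial_x\eta|}{|\partial_x\theta|}&&\text{at }(l(x),x),\\
 |r'|&=\frac{2\rho_r}{|\partial_x\eta|},&\beta&=\frac{|\partial_x\theta|}{|\partial_x\eta|}&&\text{at }(r(x),x).
\end{aligned}
\end{equation}
The derivatives of $\eta$ and $\theta$ are nonzero and H\"older continuous along the barriers. Thus $l$ is $C^1$ on $O_l\setminus\partial O_r$. The bi-Lipschitz property is part of Proposition~\ref{pr:left}.

(iii) The set $\Sigma$ is a finite union of boundaries of open sets, so it is closed and nowhere dense. It contains $J\setminus J'$, since $l$ is not constant near those points and they are not in $O_l$.

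Near a point of $J\setminus\Sigma$, the left barrier either satisfies \eqref{eq:system} with $l'\ne0$, or it is constant and $\alpha=0$. The right barrier either satisfies \eqref{eq:system} with $r'\ne0$, or it is a finite constant and $\beta=0$, or it is infinite and $\rho_r=0$. Call a barrier \emph{moving} if the first alternative holds.

Moving barriers are locally bi-Lipschitz, so $\alpha$, $\beta$ and $\Delta$ are H\"older continuous. By \eqref{eq:split} and \eqref{eq:system}, the moving barriers are $C^{1+\eps}$ for some $\eps>0$.

Suppose that they are $C^a$ with $a>1$ and $2a\notin\N$. Their inverses are then $C^a$ as well. By (H3), the traces of $\partial_x\eta$ and $\partial_x\theta$ are $C^{a-1/2}$, and so are $\alpha$, $\beta$ and $\Delta$. By \eqref{eq:split}, the densities $\rho_l,\rho_r$ are of order $m\wedge(a-1/2)$. By \eqref{eq:system}, the moving barriers are of order $(m+1)\wedge(a+1/2)$. Iterating, and lowering $a$ slightly if $2a$ is an integer, proves the claim.
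\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Uniqueness and the formula $\psi=\psi_l\vee\psi_r$ are contained in Proposition~\ref{pr:dual}. As $\psi_l-\psi_r=\Gamma$, we have $\psi=\psi_l$ on $O_l$ and $\psi=\psi_r$ on $O_r$. Therefore
\[
 \tfrac12\psi''=g'(l)+\rho_l/\alpha\quad\text{on }O_l,\qquad
 \tfrac12\psi''=g'(r)+\beta\rho_r\quad\text{on }O_r .
\]
By the preceding proof, these expressions are continuous on $O_l\setminus\partial O_r$ and on $O_r$, respectively. If $\rho\in C^m$, they are $C^m$ outside $\Sigma$. Finally, $J\setminus\Sigma\subseteq O_l\cup O_r$, because $O_l\cup O_r$ carries $\nu$ and is thus dense in $J$.
\end{proof}

\begin{remark}
The gain of one derivative in Theorem~\ref{th:reg}(iii) cannot be improved. Consider an interval on which every barrier that absorbs mass is moving. If these barriers are $C^{m+1}$, then (H3) and \eqref{eq:system} show that $\rho=\rho_l+\rho_r$ is $C^m$ there.
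\end{remark}

\end{document}
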